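\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\smax}{\sigma^2_{\max}}

\title{Prescribing the Noise Threshold Curve of a Sampled Linear System with Control-linear Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sampled linear system with control-linear noise can be stabilized in mean square up to a noise threshold that depends on the sampling period $\tau$. We ask which functions of $\tau$ arise in this way. We answer the question up to a constant factor and uniform approximation, with no restriction on the dimensions of the system. A positive continuous function $\varphi$ on a compact set of positive periods is a uniform limit of constant multiples of threshold curves if and only if $\varphi(k\tau)\le\varphi(\tau)$ whenever $k$ is a positive integer and both sides are defined. If the largest period is less than twice the smallest, then every positive continuous function occurs, and systems with a single input suffice.
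\end{abstract}

\section{Introduction}
The subject of this paper is the It\^o system with control-linear noise and sampled state
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
dx_t&=Ax_t\,dt+Bu(t)(dt+\sigma\,dw_t),\\
y_{k\tau}&=x_{k\tau},\qquad k=0,1,2,\ldots
\end{aligned}
\right.
\end{equation}
Here $x_t\in\R^n$, $u(t)\in\R^m$, $w_t$ is a scalar Brownian motion, and $\tau>0$ is the sampling period. To each pair $(A,B)$ there corresponds a \emph{threshold curve} $\tau\mapsto\smax(\tau)$, which records how much noise is compatible with mean-square stabilization.

With continuous measurements, stabilizability was characterized by Willems and Willems~\cite{WW}. Finite-horizon control of~\eqref{eq:system} was studied by Jenson, Chen and Scheeres~\cite{JCS}. The closest work to ours is that of Cheng and Chen~\cite{CC}, who prove that~\eqref{eq:system} is stabilizable exactly when a Riccati-type map has a fixed point. They ask for the threshold curve of a given pair and compute it numerically in ten examples. All ten curves decrease, in line with their intuition that faster sampling helps. Their theorems do not rely on this intuition.

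Related models support it. For discrete-time plants with additive disturbances, the optimal $h_\infty$ level is nondecreasing in the sampling interval~\cite{AH}. For a scalar system stabilized by sampled Brownian feedback with a fixed gain, the admissible periods form an interval under suitable conditions on the coefficients~\cite{WMLZ}. A zero-order hold can destroy controllability at isolated periods~\cite{KHN}, but this cannot happen here, because the input may vary freely between samples, as with the generalized holds of~\cite{Kab}.

We consider the inverse of the question in~\cite{CC}. It is modeled on a question that Greenbaum, Pt\'ak and Strako\v{s} answered for convergence curves of GMRES~\cite{GPS}.
\begin{description}
\item[Question:] \emph{As $(A,B)$ ranges over all pairs, which shapes can the threshold curve take?}
\end{description}
One restriction is to be expected. A controller can ignore all but every $k$th sample, so $\smax(k\tau)\le\smax(\tau)$. We prove that there is no other restriction, if shapes are compared on compact sets of periods, up to a constant factor and an arbitrarily small error. On $[1,1.9]$, for example, the curve of a single-input system can follow any positive continuous graph. The systems we construct have very large dimension, and we do not estimate it.

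\section{Main Results}
As in~\cite{CC}, the feedback laws are
\begin{equation}\label{eq:feedback}
u(t)=K(t-k\tau)x_{k\tau},\qquad t\in[k\tau,(k+1)\tau),
\end{equation}
with $K\in \mathrm L^2([0,\tau),\R^{m\times n})$.

\begin{definition}
System~\eqref{eq:system} is {\bf stabilizable} if some law~\eqref{eq:feedback} gives $\bE|x_t|^2\to0$ for every $x_0$. The {\bf threshold} $\smax(\tau)$ of $(A,B)$ is the supremum of the values $\sigma^2$ for which~\eqref{eq:system} is stabilizable with period $\tau$.
\end{definition}

Throughout, $\N=\{1,2,\ldots\}$, and $\cI\subset(0,\infty)$ is a nonempty compact set with minimum $\tau_-$ and maximum $\tau_+$. We call $(A,B)$ \emph{antistable} if it is controllable and all eigenvalues of $A$ have positive real parts. The results below are proved in Section~\ref{sec:proofs}.

\subsection{Necessary and sufficient condition}

\begin{theorem}\label{thm:main}
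For a continuous function $\varphi:\cI\to(0,\infty)$, the following two items are equivalent:
\begin{enumerate}
\item $\varphi(k\tau)\le\varphi(\tau)$ whenever $k\in\N$ and $\tau,k\tau\in\cI$.
\item For every $\epsilon>0$, there exist a pair $(A,B)$, of some dimensions, and $c>0$ such that
\begin{equation}\label{eq:approx}
|c\,\smax(\tau)-\varphi(\tau)|\le\epsilon\qquad\text{for all }\tau\in\cI.
\end{equation}
\end{enumerate}
The pair in item~2 can be taken antistable.
\end{theorem}

If $\tau_+<2\tau_-$, then item~1 always holds. In this case one input is enough.

\begin{theorem}\label{thm:single}
Suppose that $\tau_+<2\tau_-$. For every continuous $\varphi:\cI\to(0,\infty)$ and every $\epsilon>0$, there exist an antistable pair with $m=1$ and $c>0$ satisfying~\eqref{eq:approx}.
\end{theorem}

We do not know whether a bounded number of inputs suffices for general $\cI$.

\begin{remark}\label{rem:scale}
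The factor $c$ cannot be dropped for antistable pairs. We show in Subsection~\ref{ssec:weights} that they satisfy
\[
\smax(\tau')\ge\smax(\tau)\exp\big(-\tau'/\smax(\tau)\big)\qquad\text{for all }\tau,\tau'>0.
\]
Thus a curve whose values are much larger than $\tau_+$ has small relative variation on $\cI$.
\end{remark}

The two theorems also describe the possible sets of stabilizing periods at a fixed noise level.

\begin{corollary}\label{cor:sets}
Let $\mathcal G,\mathcal H\subset(0,\infty)$ be nonempty and compact. There is a triple $(A,B,\sigma)$ for which~\eqref{eq:system} is stabilizable at every $\tau\in\mathcal G$ and at no $\tau\in\mathcal H$ if and only if no element of $\mathcal G$ is an integer multiple of an element of $\mathcal H$. If, in addition, $\max(\mathcal G\cup\mathcal H)<2\min(\mathcal G\cup\mathcal H)$, then one can take $m=1$.
\end{corollary}

For instance, some single-input system is stabilizable for all $\tau\in[1.5,1.9]$ and for no $\tau\in[1,1.4]$. Some multi-input system is stabilizable for all $\tau\in[100.1,100.9]$ but not for $\tau=1$.

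\subsection{Connections with positive operators}
Both theorems follow from a general way of designing systems. We refer to the input coordinates $1,\ldots,m$ as \emph{channels}.

\begin{definition}
A {\bf link} $\ell$ consists of a source channel $i_\ell$, a target channel $j_\ell$, a lag $T_\ell>\tau_+$, a deadline $d_\ell\in[0,T_\ell)$, and a gain $\gamma_\ell>0$.
\end{definition}

The intended meaning is as follows. Noise that enters through channel $i_\ell$ at time $t$ is cheap to cancel if a sample arrives before $t+d_\ell$. Otherwise, the controller must spend an effort proportional to $\gamma_\ell$ on channel $j_\ell$ at time $t+T_\ell$, and this creates new noise. A set of links thus defines a positive operator on $\tau$-periodic functions. The next theorem turns bounds of Collatz--Wielandt type for this operator into bounds for the threshold of an actual system.

\begin{theorem}\label{thm:links}
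Fix a finite set of links on $m$ channels, numbers $\eta>0$ and $q_0\ge1$, and continuous functions $\psi_\pm:\cI\to(0,\infty)$. Suppose that the following two items hold for each $\tau\in\cI$:
\begin{enumerate}
\item There are $\tau$-periodic functions $q_1,\ldots,q_m$ with values in $[1/q_0,q_0]$ such that, for all $i$ and $t\in[0,\tau)$,
\begin{equation}\label{eq:super}
\sum_{\ell:\ i_\ell=i,\ t+d_\ell<\tau+\eta}\gamma_\ell\sup_{|s|\le\eta}q_{j_\ell}(t+T_\ell+s)\le\psi_+(\tau)\,q_i(t).
\end{equation}
\item There are bounded $\tau$-periodic functions $r_1,\ldots,r_m\ge0$, not all zero and vanishing on $[-\eta,\eta]$, such that, for all $i$ and $t\in[0,\tau)$,
\begin{equation}\label{eq:sub}
\sum_{\ell:\ i_\ell=i,\ t+d_\ell<\tau-\eta}\gamma_\ell\, r_{j_\ell}(t+T_\ell)\ge\psi_-(\tau)\,r_i(t).
\end{equation}
\end{enumerate}
Then, for every $\epsilon>0$, there exist an antistable pair with $m$ inputs and $c>0$ such that
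\[
\psi_-(\tau)-\epsilon\le\frac1{c\,\smax(\tau)}\le\psi_+(\tau)+\epsilon\qquad\text{for all }\tau\in\cI.
\]
\end{theorem}

\section{Analysis and Proofs}\label{sec:proofs}
The argument has four parts.
\begin{enumerate}
\item Subsection~\ref{ssec:necessity} recalls what we need from~\cite{CC} and proves that item~1 of Theorem~\ref{thm:main} is necessary.
\item Subsection~\ref{ssec:weights} rewrites the fixed-point condition of~\cite{CC} as a weighted inequality.
\item Subsection~\ref{ssec:links} proves Theorem~\ref{thm:links}.
\item Subsections~\ref{ssec:single} and~\ref{ssec:sufficiency} choose the links that yield Theorems~\ref{thm:single} and~\ref{thm:main}.
\end{enumerate}
The letter $\Gamma$ denotes a positive constant that may change from line to line, and $\be_i$ is the $i$th standard basis vector.

\subsection{Proof of Necessity}\label{ssec:necessity}
For $W\ge0$, set
\begin{gather*}
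Q(s):=\sigma^2B^\top e^{A^\top s}We^{As}B+I,\qquad M:=\int_0^\tau e^{As}BQ^{-1}(s)B^\top e^{A^\top s}ds,\\
f(W):=e^{A^\top\tau}W^{\frac12}(I+W^{\frac12}MW^{\frac12})^{-1}W^{\frac12}e^{A\tau}+\tau I.
\end{gather*}
We use three facts from~\cite{CC}, with both cost matrices equal to the identity.
\begin{enumerate}
\item[(F1)] System~\eqref{eq:system} is stabilizable if and only if $f$ has a fixed point, which is then positive definite (Theorem~2 there).
\item[(F2)] $x_0^\top f(W)x_0$ is the minimum of $\tau|x_0|^2+\int_0^\tau|u|^2+\bE[x_\tau^\top Wx_\tau]$ over all deterministic $u\in\mathrm L^2$, and $f^N(0)$ is nondecreasing in $N$ (proof of Lemma~2, and Lemma~3).
\item[(F3)] Under a stabilizing gain, the second moments of the samples decay exponentially (proof of Lemma~4).
\end{enumerate}

\begin{lemma}\label{lem:divide}
If~\eqref{eq:system} is stabilizable with period $k\tau$, where $k\in\N$, then it is stabilizable with period $\tau$.
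\end{lemma}

\begin{proof}
Apply a stabilizing law of period $k\tau$. By (F3), the cost $\bE[\tau\sum_l|x_{l\tau}|^2+\int_0^\infty|u|^2]$ is finite. The input on $[l\tau,(l+1)\tau)$ is known at time $l\tau$. Conditioning and backward induction with (F2) therefore show that the cost is at least $x_0^\top f^N(0)x_0$ for every $N$, where $f$ is the map for period $\tau$. Hence $f^N(0)$ converges. Its limit is a fixed point, and (F1) applies.
\end{proof}

Thus $\smax(k\tau)\le\smax(\tau)$ for every pair. Letting $\epsilon\to0$ in~\eqref{eq:approx} shows that item~2 of Theorem~\ref{thm:main} implies item~1. \hfill\qed

\subsection{A weighted inequality}\label{ssec:weights}
To an antistable pair we attach the space
\[
\cE:=\{t\mapsto B^\top e^{-A^\top t}\xi\mid\xi\in\bC^n\}.
\]
Every finite-dimensional space of $\bC^m$-valued exponential polynomials that decay as $t\to\infty$ arises in this way, provided it is invariant under translation and complex conjugation. Indeed, in a basis of real functions, take $-A^\top$ to be differentiation and $B^\top$ to be evaluation at $0$.

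A \emph{weight} is a measurable $\tau$-periodic function $S$, with real symmetric $m\times m$ values, that is bounded and uniformly positive definite. We call it \emph{$\kappa$-admissible} if
\begin{equation}\label{eq:adm}
p(t)^*S(t)p(t)\le\kappa\int_\tau^\infty p^*Sp\qquad\text{for all }p\in\cE,\ t\in[0,\tau).
\end{equation}
The feedback in the next proof is a weighted form of the classical minimum-energy feedback, which also underlies the signal-to-noise limits of~\cite{BMF}.

\begin{lemma}\label{lem:weights}
For an antistable pair, $1/\smax(\tau)$ is the infimum of those $\kappa$ for which a $\kappa$-admissible weight exists. The system is stabilizable whenever $\sigma^2<\smax(\tau)$.
\end{lemma}

\begin{proof}
Put $Y(t):=e^{-At}B$ and $G_s:=\int_s^\infty YSY^\top$. Then $G_\tau=e^{-A\tau}G_0e^{-A^\top\tau}$, and~\eqref{eq:adm} says that $YSY^\top\le\kappa G_\tau$ on $[0,\tau)$.

Suppose that the system is stabilizable and $\sigma\ne0$. Let $W=f(W)$, $X:=W^{-1}$, and $S(t):=Q^{-1}(\tau-t)$ on $[0,\tau)$. From $W\ge e^{A^\top\tau}(X+M)^{-1}e^{A\tau}$ we get $X\le e^{-A\tau}(X+M)e^{-A^\top\tau}$. Iterating gives
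\[
X\le\sum_{k\ge1}e^{-Ak\tau}Me^{-A^\top k\tau}=G_0.
\]
The definition of $Q$ gives $\|\sigma W^{1/2}e^{As}BQ^{-1/2}(s)\|\le1$, that is, $\sigma^2e^{As}BQ^{-1}(s)B^\top e^{A^\top s}\le X$. With $s=\tau-t$, we obtain $\sigma^2YSY^\top\le G_\tau$. So $S$ is $\sigma^{-2}$-admissible.

Conversely, let $S$ be $\kappa$-admissible and $\sigma^2\kappa<1$. Then $Y^\top G_\tau^{-1}Y\le\kappa S^{-1}$ on $[0,\tau)$. Take $K:=-SY^\top G_0^{-1}$ and put $\xi:=G_0^{-1}x_0$. We have $e^{-A\tau}x_\tau=G_\tau\xi+\sigma\int_0^\tau Yu\,dw$, and hence
\[
\bE[x_\tau^\top G_0^{-1}x_\tau]\le\xi^\top G_\tau\xi+\sigma^2\kappa\int_0^\tau u^\top S^{-1}u
=x_0^\top G_0^{-1}x_0-(1-\sigma^2\kappa)\,\xi^\top(G_0-G_\tau)\xi.
\]
By controllability, $G_0-G_\tau>0$, so $\bE|x_{k\tau}|^2$ decays exponentially. On $[k\tau,(k+1)\tau]$ we have $\bE|x_t|^2\le\Gamma\,\bE|x_{k\tau}|^2$. Thus the system is stabilizable.
\end{proof}

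Applying~\eqref{eq:adm} to $p(\cdot-s)$ gives
\begin{equation}\label{eq:shift}
p(t)^*S(t+s)p(t)\le\kappa\int_{\tau-s}^\infty p(v)^*S(v+s)p(v)\,dv\qquad\text{if }0\le t+s<\tau.
\end{equation}
To prove Remark~\ref{rem:scale}, let $S_0$ be the mean of $S$ and $J(t):=\int_t^\infty p^*S_0p$. Averaging~\eqref{eq:shift} over $s$ gives $-J'\le\kappa J$. Thus $p(t)^*S_0p(t)\le\kappa e^{\kappa\tau'}J(\tau')$ for $t\in[0,\tau')$. In other words, $S_0$ is $\kappa e^{\kappa\tau'}$-admissible for period $\tau'$, and the remark follows from Lemma~\ref{lem:weights}.

\subsection{Proof of Theorem~\ref{thm:links}}\label{ssec:links}
The construction has a small parameter $\epsilon_0>0$ and a large parameter $C$. Set
\[
\beta:=e^C,\qquad c:=2\beta C^2.
\]
All asymptotic notation in this subsection refers to $C\to\infty$ with $\epsilon_0$ fixed.

\subsubsection{The space attached to one link}
Fix a link $\ell=(i,j,T,d,\gamma)$. Choose $N\in\N$ such that $\delta:=T/N\le\min\{\eta/2,\,T-\tau_+\}$, and put $N_0:=\lfloor d/\delta\rfloor<N$. Let $U$ be an $m\times m$ matrix with one nonzero entry in each row and column, such that $U_{ij}=\sqrt\gamma$ and the other nonzero entries equal $\epsilon_0$. Choose a complex matrix $Z$ with $e^{-ZT}=U$. Let $\cE_\ell$ consist of the functions
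\[
p(t)=C^{-t/T}e^{Zt}z(t),\qquad z(t)=\sum_{0\le k<N-N_0}e^{2\pi\ii kt/T}z_k(t),
\]
where each $z_k$ is a combination, with coefficients in $\bC^m$, of the exponentials $e^{2\pi\ii lt/\delta}$ with $0\le l<\beta\delta$. This space is translation invariant, and its elements decay when $C$ is large. On each lattice $t+\delta\Z$, the values of $z$ form a word of a complex Reed--Solomon code~\cite{RS}. The redundancy of this code produces the deadline.

\begin{lemma}\label{lem:block}
The following items hold, the first three uniformly over $p\in\cE_\ell$ and $t\in[0,\tau_++T]$.
\begin{enumerate}
\item $|p_i(t)|=C\sqrt\gamma\,|p_j(t+T)|$, and $|p_{i'}(t)|\le C\epsilon_0|p(t+T)|$ for $i'\ne i$.
\item $|p(t)|\le o(C)\max_{N_0\le n<N}|p(t+n\delta)|$.
\item For every channel $i'$,
\[
|p_{i'}(t)|\le(1+o(1))\sqrt\beta\,\|p_{i'}\|_{\mathrm L^2(t-\delta/2,\,t+\delta/2)}+o(\sqrt\beta)\,\|p\|_{\mathrm L^2(\tau_+,\infty)}.
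\]
\item There is $\hat p_\ell\in\cE_\ell$ with $\hat p_\ell(0)=\be_i$ and $\int_0^\infty|\hat p_\ell|^2=O(1/\beta)$ that has the following property. For each fixed $s_0\in(d,T)$, the measures $\beta C^2\hat p_\ell(s)\hat p_\ell(s)^*ds$ on $[s_0,\infty)$ converge, against bounded continuous functions, to the point mass $\gamma^{-1}\be_j\be_j^\top$ at $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $z$ has period $T$, we have $p(t)=CUp(t+T)$. This gives item~1.

The sequence $n\mapsto z(t+n\delta)$ is a combination of the $N-N_0$ distinct geometric sequences $e^{2\pi\ii kn/N}$. Inverting a Vandermonde matrix gives $z(t)=\sum_{n=N_0}^{N-1}a_nz(t+n\delta)$, with scalars $a_n$ that depend only on $N$ and $N_0$. Hence
\[
p(t)=\sum_{n=N_0}^{N-1}a_nC^{n/N}e^{-Zn\delta}p(t+n\delta),
\]
which gives item~2.

Let $D(s):=\delta^{-1}\sum_{0\le l<\beta\delta}e^{2\pi\ii ls/\delta}$. Then
\[
\int_{-\delta/2}^{\delta/2}|D|^2=D(0)=\beta+O(1),\qquad|D(s)|\le\frac1{2\dist(s,\delta\Z)},
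\]
and convolution with $D$ over one period reproduces each $z_k$. With $\Phi_k(t):=C^{-t/T}e^{Zt}e^{2\pi\ii kt/T}$, we get
\[
p(t)=\int_{-\delta/2}^{\delta/2}D(s)p(t-s)\,ds+\sum_k\int_{-\delta/2}^{\delta/2}D(s)\big(\Phi_k(t)-\Phi_k(t-s)\big)z_k(t-s)\,ds.
\]
Apply the Cauchy--Schwarz inequality to the first integral. In the others, $D(s)(\Phi_k(t)-\Phi_k(t-s))$ is bounded by a fixed power of $C$. By Parseval's identity on $[\tau_+,\tau_++T]$, so is the ratio $\|z_k\|_{\mathrm L^2(0,\delta)}/\|p\|_{\mathrm L^2(\tau_+,\infty)}$. Powers of $C$ are $o(\sqrt\beta)$, and item~3 follows.

Finally, let $g(s)$ be the polynomial of degree $N-N_0-1$ in $e^{2\pi\ii s/T}$ with $g(0)=1$ and $g(n\delta)=0$ for $N_0<n<N$. Set
\[
\hat p_\ell(s):=C^{-s/T}g(s)\frac{D(s)}{D(0)}e^{Zs}\be_i.
\]
Summing over the periods of $D$ gives $\int_0^\infty|\hat p_\ell|^2=O(1/\beta)$. We split $[s_0,\infty)$ into three parts.
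\begin{itemize}
\item On $|s-T|\le1/C$, we have $C^{1-s/T}g(s)e^{Zs}\be_i\to U^{-1}\be_i=\gamma^{-1/2}\be_j$ uniformly. The integral of $\beta|D/D(0)|^2$ over this interval tends to $1$.
\item On the rest of $[s_0,T+\delta/2]$, we have $|gD|=O(C)$, because $g$ vanishes on $\delta\Z\cap[s_0,T)$. This part has mass $O(C^4/\beta)$.
\item The part $[T+\delta/2,\infty)$ has mass at most $\sum_{n\ge1}\Gamma^nC^{-(2n-1)/N}=o(1)$.
\end{itemize}
This proves item~4.
\end{proof}

\subsubsection{Construction of the system}
We add two kinds of auxiliary spaces. They cost little in the upper bound, and they force admissible weights to spread out in the lower bound.
\begin{itemize}
\item For each ordered pair of channels $(i,j)$, including $i=j$, and each $T\in\eta\Z\cap(\tau_+,2\tau_++2\eta]$, add the \emph{auxiliary link} from $i$ to $j$ with lag $T$, deadline $0$ and gain $\epsilon_0^2$.
\item For $T\in\{1,\sqrt2\}$, let $\mathcal R_T$ be the span of the functions $e^{-t+2\pi\ii lt/T}\be_i$ with $0\le l<\epsilon_0^2c$ and $1\le i\le m$.
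\end{itemize}
List the spaces $\cE_\ell$ of all links, together with $\mathcal R_1$ and $\mathcal R_{\sqrt2}$, as $\mathcal V_1,\ldots,\mathcal V_{\nu_0}$. We place them in separate frequency bands:
\[
\cE:=\sum_{\nu=1}^{\nu_0}\big(e^{\ii\nu\Omega t}\mathcal V_\nu+e^{-\ii\nu\Omega t}\overline{\mathcal V_\nu}\big).
\]
This space defines an antistable pair with $m$ inputs. Write $p\in\cE$ as $\sum_\nu p^\nu$, with one summand for each $\nu=\pm1,\ldots,\pm\nu_0$. For each $C$, we choose $\Omega$ so large that
\begin{equation}\label{eq:orth}
\Big|\int_s^\infty p^*Sp-\sum_\nu\int_s^\infty(p^\nu)^*Sp^\nu\Big|\le C^{-3}\sum_\nu\|p^\nu\|^2_{\mathrm L^2(\tau_+,\infty)}
\end{equation}
for all $p\in\cE$, all $s\in[0,\tau_+]$, and all matrix functions $S$ whose supremum norm and Lipschitz constant are at most $C$. This is possible because the $\mathcal V_\nu$ are finite-dimensional and do not depend on $\Omega$. One integration by parts then bounds each cross term by $\Omega^{-1}$ times a constant multiple of the product of the two norms.

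\subsubsection{Proof of the upper bound}
Fix $\tau\in\cI$. Replace $q_i(t)$ by $\sup_s\{q_i(s)-2q_0|t-s|/\eta\}$, which lies between $q_i(t)$ and $\sup_{|s|\le\eta/2}q_i(t+s)$. The new functions are Lipschitz, uniformly in $\tau$. They satisfy~\eqref{eq:super} with the supremum there replaced by
\[
\bar q_\ell(t):=\sup_{|s|\le\eta/2}q_{j_\ell}(t+T_\ell+s).
\]
Take $S:=\operatorname{diag}(1/q_1,\ldots,1/q_m)$ and $\|p\|_S^2:=\int_\tau^\infty p^*Sp$. By~\eqref{eq:orth}, $\sum_\nu\|p^\nu\|_S^2=(1+o(1))\|p\|_S^2$.

Fix $t\in[0,\tau)$. Call one of the given links \emph{active} if $t+d_\ell<\tau+\eta$. Items~1--3 of Lemma~\ref{lem:block} are unaffected by modulation and conjugation. If $p^\nu$ belongs to an active link $\ell$, then items~1 and~3 give
\begin{equation}\label{eq:mainterm}
|p^\nu_{i_\ell}(t)|\le(1+o(1))\,C\sqrt{\beta\gamma_\ell\bar q_\ell(t)}\;\|p^\nu\|_S,
\end{equation}
since the window around $t+T_\ell$ lies in $[\tau,\infty)$.

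For large $C$, every other coordinate of every $p^\nu(t)$ has modulus at most $\Gamma\epsilon_0\sqrt c\,\|p^\nu\|_S$, with $\Gamma$ independent of $\epsilon_0$, $C$, $\tau$ and $t$. There are three cases.
\begin{itemize}
\item For auxiliary links, and for the remaining coordinates of active links, use items~1 and~3.
\item For a given link that is not active, use items~2 and~3. The windows lie in $[\tau,\infty)$ because $t+N_0\delta-\delta/2\ge t+d_\ell-\eta\ge\tau$.
\item For the spaces $\mathcal R_T$, use the Cauchy--Schwarz inequality and Parseval's identity.
\end{itemize}

Each link contributes two summands. By~\eqref{eq:super} and the Cauchy--Schwarz inequality, the square of the sum of the terms~\eqref{eq:mainterm} with $i_\ell=i$ is at most
\[
(1+o(1))\,c\,\psi_+(\tau)\,q_i(t)\sum\|p^\nu\|_S^2,
\]
where the last sum is over the same summands. Divide by $q_i(t)$, sum over $i$, and add the remaining coordinates by the triangle inequality. Since $\nu_0$ does not depend on $\epsilon_0$ or $C$, we obtain
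\[
\big(p(t)^*S(t)p(t)\big)^{1/2}\le\big(\sqrt{\psi_+(\tau)}+\Gamma\epsilon_0+o(1)\big)\sqrt c\,\|p\|_S,
\]
uniformly in $\tau$, $t$ and $p$. We now fix $\epsilon_0$ small enough. By Lemma~\ref{lem:weights}, the upper bound of the theorem holds for all large $C$.

\subsubsection{Proof of the lower bound}
Suppose that the lower bound fails for arbitrarily large $C$. Then, along a sequence $C\to\infty$, there are periods $\tau_C\to\tau\in\cI$ and $\theta c$-admissible weights $S_C$ of period $\tau_C$, for some fixed $\theta<\psi_-(\tau)$. Normalize so that $\int_0^{\tau_C}\tr S_C=1$. Along a subsequence, $S_C(t)\,dt$ converges vaguely to a $\tau$-periodic matrix measure. Let $\mu_1,\ldots,\mu_m$ be its diagonal entries and $\mu:=\sum_i\mu_i$. We first rule out concentration at the sampling instants.

\begin{lemma}\label{lem:interior}
We have $\mu((0,\tau))>0$.
\end{lemma}

\begin{proof}
Suppose that $\mu$ is carried by $\tau\Z$. Choose $T\in\{1,\sqrt2\}$ with $T/\tau$ irrational. By dominated convergence,
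\[
\rho(a):=\sum_{n\ge1}e^{-2n}\mu([nT-2a,nT+2a])\to0\qquad\text{as }a\to0.
\]
Let $D_C(s):=\sum_{0\le l<\epsilon_0^2c}e^{2\pi\ii ls/T}$. The Fej\'er kernel $F_C:=|D_C|^2/D_C(0)$ has integral $T$ over a period, and it tends to $0$ uniformly away from $T\Z$. Apply~\eqref{eq:adm} to the modulated copy of $s\mapsto e^{-(s-t)}D_C(s-t)\be_i$, and sum over $i$. Since $D_C(0)\ge\epsilon_0^2c$, we get
\[
\tr S_C(t)\le\Gamma\int_{\tau_C}^\infty e^{-2s}F_C(s-t)\tr S_C(s)\,ds,\qquad0\le t<\tau_C.
\]
Fix $a<\min\{1,\tau/3\}$, and put
\[
b_0:=\limsup\int_0^a\tr S_C,\qquad b_1:=\limsup\int_{\tau_C-a}^{\tau_C}\tr S_C.
\]
Integrate the inequality over these two intervals. In the limit, only pairs with $|s-t-nT|<a$ for some $n\ge0$ contribute. For $t\in[0,a]$, the value $n=0$ cannot occur, so $b_0\le\Gamma\rho(a)$. For $t\in[\tau_C-a,\tau_C)$, the value $n=0$ forces $s\in[\tau_C,\tau_C+a]$, so periodicity gives $b_1\le\Gamma(b_0+\rho(a))$. Here $\Gamma$ does not depend on $a$. The mass of $[a,\tau_C-a]$ tends to $0$. Hence $1\le b_0+b_1\le\Gamma\rho(a)$, which fails for small $a$.
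\end{proof}

For $a>0$, let $\phi_a(s):=a^{-2}\max\{a-|s|,0\}$ and $y_i^a:=\phi_a*\mu_i$.

\begin{lemma}\label{lem:limit}
Let $a<t<\tau-a$. For any set of given or auxiliary links with $i_\ell=i$ and $t+d_\ell<\tau-a$, and any numbers $\alpha_\ell\ge0$,
\[
\Big(\sum_\ell\alpha_\ell\Big)^2y_i^a(t)\le\theta\sum_\ell\frac{\alpha_\ell^2}{\gamma_\ell}\,y^a_{j_\ell}(t+T_\ell).
\]
\end{lemma}

\begin{proof}
The functions $\bar S_C:=\phi_a*S_C$ are bounded and Lipschitz uniformly in $C$, and they converge locally uniformly. Averaging~\eqref{eq:shift} against $\phi_a$ gives, for large $C$,
\[
p(t)^*\bar S_C(t)p(t)\le\theta c\int_{\tau_C-a}^\infty p^*\bar S_Cp\qquad\text{for all }p\in\cE.
\]
Let $\nu(\ell)$ be the position of $\cE_\ell$ in our list, and take
\[
p(s):=2\operatorname{Re}\sum_\ell\alpha_\ell\,e^{\ii\nu(\ell)\Omega(s-t)}\hat p_\ell(s-t).
\]
The left-hand side tends to $4(\sum\alpha_\ell)^2y_i^a(t)$. By~\eqref{eq:orth}, the right-hand side equals
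\[
4\theta\sum_\ell\alpha_\ell^2\,\beta C^2\int_{\tau_C-a-t}^\infty\hat p_\ell(s)^*\bar S_C(t+s)\hat p_\ell(s)\,ds+O(1/C).
\]
Since $d_\ell<\tau-a-t<T_\ell$, item~4 of Lemma~\ref{lem:block} gives the claim.
\end{proof}

By Lemma~\ref{lem:interior}, the support of some $\mu_i$ contains a point $t_0\in(0,\tau)$. Apply Lemma~\ref{lem:limit} at $t_0$ to a single auxiliary link, with $a$ arbitrarily small. It shows that $t_0+T$ is in the support of $\mu_j$, for every $j$ and every auxiliary lag $T$. By periodicity, the support of each $\mu_j$ has no gap longer than $\eta$. Thus the continuous functions $y_j:=y_j^\eta$ are positive everywhere.

We may now take $a=\eta$ and $\alpha_\ell=\gamma_\ell/y_{j_\ell}(t+T_\ell)$ in Lemma~\ref{lem:limit}. Summing over the links that appear in~\eqref{eq:sub}, we get
\[
y_i(t)\sum_\ell\frac{\gamma_\ell}{y_{j_\ell}(t+T_\ell)}\le\theta\qquad\text{for all }i\text{ and }t\in(\eta,\tau-\eta).
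\]
Let $\lambda:=\sup_{i,t}r_i(t)y_i(t)\in(0,\infty)$. Inserting $r_j\le\lambda/y_j$ in~\eqref{eq:sub} gives $\psi_-(\tau)r_i(t)y_i(t)\le\theta\lambda$ on $(\eta,\tau-\eta)$. On the rest of the period, $r_i$ vanishes. Hence $\psi_-(\tau)\le\theta$, a contradiction. This proves Theorem~\ref{thm:links}. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:single}}\label{ssec:single}
Extend $\psi:=1/\varphi$ to a positive continuous function on $\R$, and fix $\epsilon\in(0,1/2)$. It suffices to satisfy the hypotheses of Theorem~\ref{thm:links} with $m=1$ and $\psi_\pm=(1\pm\epsilon)^3\psi$.

Choose $b>0$ such that $5b<2\tau_--\tau_+$, and such that $|\psi(h)/\psi(\tau)-1|\le\epsilon$ whenever $\tau\in\cI$ and $|h-\tau|\le b$. Let $\eta\le\epsilon b/6$ be small. For each $h\in\eta\Z\cap[\tau_--b,\tau_++b]$, take one link with
\[
T_h:=2h,\qquad d_h:=h-\frac b2,\qquad\gamma_h:=\frac{\pi\eta}b\,\psi(h).
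\]
Then $T_h>\tau_+$ and $0<d_h<T_h$. Also, $\sum_h\gamma_h\le\Gamma_1$ with $\Gamma_1$ independent of $\eta$.

Fix $\tau\in\cI$ and $t\in[0,\tau)$. Put $t_h:=t+2h-2\tau$. These points form a grid of spacing $2\eta$, they satisfy $t_h\equiv t+T_h\pmod\tau$, and
\begin{equation}\label{eq:hankel}
t+d_h<\tau\pm\eta\iff t+t_h<b\pm2\eta.
\end{equation}
For $v>0$, let $\chi_v(t):=\cos(\pi t/2v)$ on $[0,v]$ and $\chi_v(t):=0$ for $t>v$. Then
\begin{equation}\label{eq:cos}
\frac\pi{2v}\int_0^{v-t}\chi_v(s)\,ds=\chi_v(t),\qquad0\le t\le v.
\end{equation}
The error terms below are uniform in $t$ and $\tau$.

\subsubsection{Verification of item~1 of Theorem~\ref{thm:links}}
Take $v:=(1+\epsilon)b$ and $q(t):=\chi_v(t)+\zeta e^{-\lambda t}$ on $[0,\tau)$. Here $\zeta>0$ is small, and $\lambda>0$ satisfies $\Gamma_1e^{-2\lambda b}\le\min_\cI\psi$. In~\eqref{eq:super}, we treat negative and nonnegative values of $t_h+s$ separately.

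If $t_h+s<0$, its representative in $[0,\tau)$ is $t_h+s+\tau$, because
\[
t_h+s+\tau\ge t+2\tau_--\tau_+-2b-\eta>t+2b.
\]
The function $\chi_v$ vanishes there. These values therefore contribute at most $\Gamma_1\zeta e^{-\lambda(t+2b)}\le\psi(\tau)\zeta e^{-\lambda t}$.

If $t_h+s\ge0$, then~\eqref{eq:hankel} gives $t+(t_h+s)<b+3\eta<v$, and also $|h-\tau|=|t_h-t|/2\le b$. Comparing a Riemann sum with~\eqref{eq:cos}, these values contribute at most
\[
(1+\epsilon)\psi(\tau)\frac\pi{2b}\int_0^{v-t}\chi_v+O(\eta+\zeta)=(1+\epsilon)^2\psi(\tau)\chi_v(t)+O(\eta+\zeta).
\]
They occur only when $t\le(1+\epsilon/2)b$, where $\chi_v$ is bounded away from $0$. For small $\eta$ and $\zeta$, the two contributions add up to at most $(1+\epsilon)^3\psi(\tau)q(t)$.

\subsubsection{Verification of item~2 of Theorem~\ref{thm:links}}
Take $v:=(1-\epsilon)b$. Let $r:=0$ on $[0,\eta]$ and $r:=\chi_v$ on $(\eta,\tau)$. Only $t\le v$ needs checking. Every $h\in\eta\Z$ with $t_h\in[0,b]$ has $|h-\tau|\le b/2$, and so it indexes a link. By~\eqref{eq:hankel}, the sum in~\eqref{eq:sub} is at least
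\[
(1-\epsilon)\psi(\tau)\Big(\frac\pi{2b}\int_0^{b-t}\chi_v-O(\eta)\Big).
\]
By~\eqref{eq:cos}, the first term in parentheses is at least $(1-\epsilon)\chi_v(t)$. It is also bounded away from $0$, since $b-t\ge\epsilon b$. For small $\eta$, the sum is therefore at least $(1-\epsilon)^3\psi(\tau)r(t)$. \hfill\qed

\subsection{Proof of Sufficiency}\label{ssec:sufficiency}
Assume item~1 of Theorem~\ref{thm:main}. Put $\psi:=1/\varphi$ and $\Lambda:=\tau_+/\tau_-$, and fix $\epsilon\in(0,1)$. We will satisfy the hypotheses of Theorem~\ref{thm:links} with $\psi_+=(1+\epsilon)\psi$ and $\psi_-=(1-\epsilon)^2\psi$.

By item~1, continuity and compactness, there is $\rho>0$ such that
\begin{equation}\label{eq:near}
\psi(h)\le(1+\epsilon)\psi(\tau)\qquad\text{if }h,\tau\in\cI\text{ and }\dist(\tau/h,\N)<\rho.
\end{equation}
The next lemma handles all other ratios. Fix distinct primes $P_1,P_2>2\Lambda$.

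\begin{lemma}\label{lem:primes}
There is $R\in\N$ with the following property. If $\alpha\in[1/\Lambda,\Lambda]$ and $\dist(\alpha,\N)\ge\rho$, then for some $P\in\{P_1,P_2\}$ all gaps of the set $\alpha\Z-\{0,P,\ldots,(R-1)P\}$ are shorter than $3/5$.
\end{lemma}

\begin{proof}
The conclusion is an open condition on $\alpha$ and persists when $R$ increases. By compactness, we may let $R$ depend on $\alpha$. If $\alpha$ is irrational, the multiples of $P_1$ are dense modulo $\alpha$. Otherwise write $\alpha=a/b$ in lowest terms, where $b\ge2$. For large $R$, the set equals $(\gcd(a,P)/b)\Z$. If one of the primes does not divide $a$, its gaps have length $1/b\le1/2$. If both divide $a$, then $P_1/b=P_1\alpha/a\le\Lambda/P_2<1/2$.
\end{proof}

Choose $\zeta>0$ with $2R\zeta\le1/100$ and $\cos(10\pi\zeta)>1-\epsilon$, and put $\eta:=\zeta\tau_-$. Let $H\subset\cI$ be a finite set, specified below. The channels are the pairs $(h,k)\in H\times\Z/2R\Z$. Set $P(k):=P_1$ for $0\le k<R$ and $P(k):=P_2$ for $R\le k<2R$. From $(h,k)$ to $(h,k+1)$, take two links, with
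\[
T:=(P(k)\pm\zeta)h,\qquad d:=\frac{2h}3,\qquad\gamma:=\frac{\psi(h)}2.
\]
These lags exceed both $\tau_+$ and $d$.

\subsubsection{Verification of item~1 of Theorem~\ref{thm:links}}
Fix $\tau\in\cI$. Channels with different $h$ are not linked, so we treat each $h$ separately. If $\dist(\tau/h,\N)<\rho$, take $q_{(h,k)}:=1$ and use~\eqref{eq:near}.

Otherwise, define a \emph{step} from $(k,t)$ to be a transition to $(k+1,t+T+s)$, where $T$ is one of the two lags and $|s|\le\eta$. We permit it only if $(t,t+d-\eta]$ contains no point of $\tau\Z$. This is exactly the condition for the two links to appear in~\eqref{eq:super}.

We claim that there is no chain of $3R$ permitted steps. Let $P$ be given by Lemma~\ref{lem:primes} for $\alpha=\tau/h$. Such a chain would contain $R$ consecutive steps with $P(k)=P$. Their starting times $t_0,\ldots,t_{R-1}$ satisfy
\[
|t_l-t_0-lPh|\le R(\zeta h+\eta)\le h/100.
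\]
By Lemma~\ref{lem:primes}, $\tau\Z$ meets $t_0+lPh+(0.02h,0.62h)$ for some $l<R$. It then meets $t_l+(0.01h,0.63h)$, which is contained in $(t_l,t_l+d-\eta]$. That step is not permitted, and the claim follows.

Let $N(k,t)<3R$ be the largest length of a chain of permitted steps from $(k,t)$. It is $\tau$-periodic in $t$, and it drops by at least $1$ at each permitted step. Put
\[
q_{(h,k)}(t):=\lambda^{N(k,t)},\qquad\lambda:=\max_\cI\psi\big/\min_\cI\psi.
\]
The sum in~\eqref{eq:super} is then at most $\psi(h)\lambda^{-1}q_{(h,k)}(t)\le\psi(\tau)q_{(h,k)}(t)$. We can take $q_0=\lambda^{3R}$.

\subsubsection{Verification of item~2 of Theorem~\ref{thm:links}}
Let $\chi(x):=\sin(10\pi x-\pi)$ on $[1/10,1/5]$, and $\chi:=0$ elsewhere. On this interval, $\chi(x+\zeta)+\chi(x-\zeta)$ is positive and at least $2\cos(10\pi\zeta)\chi(x)$. By continuity, there is $\zeta_1\in(0,\zeta]$ such that
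\begin{equation}\label{eq:bump}
\chi(x+\Delta+\zeta)+\chi(x+\Delta-\zeta)\ge2(1-\epsilon)\chi(x)\qquad\text{for all }x\text{ and }|\Delta|\le\zeta_1.
\end{equation}
Choose $H$ so dense in $\cI$ that each $\tau\in\cI$ has some $h\in H$ with
\[
\max\{P_1,P_2\}\,|h-\tau|\le\zeta_1h,\qquad\psi(h)\ge(1-\epsilon)\psi(\tau).
\]
For this $h$ and all $k$, put $r_{(h,k)}(t):=\chi(t/h)$ on $[0,\tau)$. Put $r:=0$ on the other channels. If $r_{(h,k)}(t)>0$, then $t+d\le13h/15<\tau-\eta$, so both links appear in~\eqref{eq:sub}. Moreover,
\[
t+T\equiv t+P(k)(h-\tau)\pm\zeta h\pmod\tau,
\]
and the right-hand side lies in $[0,\tau)$. Thus~\eqref{eq:bump} gives~\eqref{eq:sub} with $\psi_-=(1-\epsilon)^2\psi$. Since $\epsilon$ is arbitrary, Theorem~\ref{thm:main} follows. \hfill\qed

\subsubsection{Proof of Corollary~\ref{cor:sets}}
The condition is necessary by Lemma~\ref{lem:divide}. If it holds, then $\mathcal G$ and $\mathcal H$ are disjoint. The function $\varphi$ that equals $3$ on $\mathcal G$ and $1$ on $\mathcal H$ is continuous on $\cI:=\mathcal G\cup\mathcal H$ and satisfies item~1 of Theorem~\ref{thm:main}. Apply that theorem, or Theorem~\ref{thm:single} if $\tau_+<2\tau_-$, with $\epsilon=1/2$. The value $\sigma^2:=2/c$ is below the threshold on $\mathcal G$ and above it on $\mathcal H$. Lemma~\ref{lem:weights} completes the proof. \hfill\qed

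\end{document}
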